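# With Node Features, No Untargeted Perturbation of a Block Model Is Worse Than a Random One

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness of graph neural networks is often tested by deleting and inserting edges uniformly at random. Real recording errors may instead form cliques, geometric patterns or spurious communities. We prove that the uniform test is nevertheless the worst case in a two-class stochastic block model with Gaussian node features. The model has known parameters, a fixed signal-to-noise ratio and average degree $d$ with $\log^7 n\le d=o(n)$. The perturbation must be independent of the data. At each node it hides about a fraction $\alpha<1$ of the pairs and inserts at most about $\beta d$ edges, where $\beta$ is any constant. It is otherwise arbitrary. We determine the exact asymptotic minimax accuracy over this class and show that it equals the Bayes accuracy under uniform perturbation. A polynomial-time edge reweighting, followed by a graph convolutional network, comes arbitrarily close to it. Features of any fixed positive strength suffice, whereas without features no classifier can guarantee more than chance.

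## 1 INTRODUCTION

A Graph Convolutional Network (GCN) mixes node features along the edges of a graph, so errors in the graph can spoil good features. Seddik et al. (2022) analysed this effect with random matrix theory and proposed a node feature kernel as a remedy. Their concern was *untargeted* perturbations, which come from faulty recording or modelling and not from an attacker. They represented these by deleting a fraction $\alpha$ of the edges and inserting a fraction $\beta$, both uniformly at random.

Two questions follow. How much accuracy can any method retain under untargeted perturbations? And does uniform noise represent them fairly?

There is reason to doubt that it does. A recording process can ignore the labels and still produce highly structured edges. These can dominate the spectrum of the adjacency matrix and correlate the messages that a GCN adds up. A vanishing fraction of extra edges already suffices to plant false communities as strong as the true ones.

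We answer both questions for a two-class block model with known parameters, perturbation budgets imposed at each node, and degree $\log^7 n\le d=o(n)$.

**(i)** The minimax accuracy over all untargeted perturbations is given by one scalar fixed point equation, and uniform noise is asymptotically least favourable. Inserted edges may outnumber true edges by any constant factor.

**(ii)** One polynomial-time classifier comes arbitrarily close to this accuracy against all such perturbations at once. It multiplies the adjacency matrix entrywise by a function of a resolvent kernel and then passes messages.

**(iii)** Node features and independence are both needed. Without features the worst-case accuracy is that of guessing. If the perturbation may look at the labels or at the features, the worst-case accuracy is that of the features alone.

Section 2 reviews earlier work. Section 3 presents the model, the main theorem and the classifier, and Section 4 gives the impossibility results. Complete proofs are in the appendices.

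## 2 RELATED WORK

*Block models.* Deshpande et al. (2017) computed the mutual information of the two-class block model at diverging degree. Our upper bound uses their formula and their area argument. Deshpande et al. (2018) studied the block model with Gaussian features, and Duranthon and Zdeborová (2025) analysed deep linear GCNs on it by the replica method.

*Adversarial corruption.* Ding et al. (2022) and Mohanty et al. (2024) reach the Kesten–Stigum threshold when a small fraction of the edges is corrupted. At constant degree, Hopkins et al. (2026) obtain nearly optimal accuracy in that setting. Ivkov and Schramm (2024) make approximate message passing (AMP) robust to corruption of a small principal minor. These adversaries see the data, so their budgets must be small. Ours does not see the data and may supply most of the graph.

*Structured noise.* The closest models are planted problems in arbitrary host graphs (David and Feige, 2016) and the permutation-invariant noise of Makarychev et al. (2014), who obtain a constant-factor approximation for balanced cut. Péché and Perchet (2020) analyse spectral clustering under a random geometric perturbation at diverging signal-to-noise ratio. Laha et al. (2026) study graph attention under Erdős–Rényi contamination. To our knowledge, no earlier work gives the exact optimal accuracy under an arbitrary independent perturbation of polynomial degree. Arguments based on tree-like neighbourhoods are unavailable there: for $d\gg\sqrt n$, a typical true edge lies in many triangles.

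*Techniques.* Seddik et al. (2022) and Zhang and Zitnik (2020) reweight edges by a feature similarity. Our kernel is instead built from the Bethe Hessian of Saade et al. (2014). Zhang (2016) also uses a fourth-power measure of localisation to detect noise, and repeated down-weighting follows the filtering idea of Diakonikolas et al. (2016). Dudeja et al. (2023), Wang et al. (2024) and Gorini et al. (2026) prove that AMP is universal on suitable delocalised matrices, and Appendix B.5 proves the variant that we need. The new steps are a kernel that forces delocalisation on an arbitrary graph, and a proof that this data-dependent operation leaves the class signal intact.

## 3 ANALYSIS OF UNTARGETED PERTURBATIONS

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\circ$ for the entrywise product. Graphs on $[n]$ are simple and undirected, and are identified with their edge sets and adjacency matrices. The variable $\xi$ is standard normal, with distribution function $\Phi$.

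**Assumption 1 (Node features).** The labels $y_i\in\{\pm1\}$ are independent and uniform. Row $i$ of $X\in\mathbb R^{n\times p}$ is $y_i\mu/\sqrt p$ plus independent $\mathcal N(0,I_p/p)$ noise. The dimension $p$ is arbitrary and $\|\mu\|^2=\gamma>0$ is fixed.

The vector $x=\sqrt{p/\gamma}\,X\mu$ is a sufficient statistic of the features, and $x\sim\mathcal N(\sqrt\gamma\,y,I_n)$ given $y$.

**Assumption 2 (Graph structure).** Given $(y,X)$, the graph $A$ contains each pair $\{i,j\}$ independently with probability $(d+\lambda\sqrt d\,y_iy_j)/n$, where $\lambda\in\mathbb R$ is fixed.

**Assumption 3 (Untargeted perturbation).** Fix $\alpha\in[0,1)$ and $\beta\ge0$. We observe $X$ and
$$G=(A\setminus H)\cup B .$$
The pair of graphs $(H,B)$ is independent of $(y,X,A)$, and every node $i$ satisfies
$$|\deg_H(i)-\alpha n|\le n/\log n,\qquad \deg_B(i)\le(\beta+1/\log n)\,d .$$

**Assumption 4 (Growth rate).** As $n\to\infty$, $\log^7n\le d=o(n)$.

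A classifier knows $(d,\lambda,\mu,\alpha,\beta)$ but not $(H,B)$. It may be randomised. Its accuracy is $\mathrm{Acc}=\frac1n\sum_i\mathbb P(\hat y_i=y_i)$.

**Remark 1.** The *uniform perturbation* takes $H$ and $B$ to be independent Erdős–Rényi graphs with edge probabilities $\alpha$ and $\beta d/n$. It meets the degree conditions with probability tending to one. It is the independent-edge form of the scheme of Seddik et al. (2022).

### 3.1 The Minimax Accuracy

Let $\psi(r)=\mathbb E\tanh(r+\sqrt r\,\xi)$. This function is increasing and strictly concave, with $\psi(0)=0$, $\psi'(0)=1$ and $\psi(\infty)=1$ (Deshpande et al., 2017). Define $\lambda_*$ and $r_*$ by
$$\lambda_*=\frac{(1-\alpha)\lambda}{\sqrt{1-\alpha+\beta}},\qquad r_*=\gamma+\lambda_*^2\,\psi(r_*). \tag{1}$$
By concavity, the solution $r_*$ is unique.

**Theorem 1.** *Under Assumptions 1–4,*
$$\lim_{n\to\infty}\ \sup_{\hat y}\ \inf_{(H,B)}\ \mathrm{Acc}=\Phi(\sqrt{r_*}).$$
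*More precisely:*

*(a) Under the uniform perturbation, the Bayes accuracy tends to $\Phi(\sqrt{r_*})$.*

*(b) For every $\eta>0$, the polynomial-time classifier of Section 3.2, with suitable constants $\varepsilon,K,L$, satisfies $\liminf_n\inf_{(H,B)}\mathrm{Acc}\ge\Phi(\sqrt{r_*})-\eta$.*

*Sketch of proof.* Part (b) follows from Theorem 3 below. The uniformly perturbed graph is again a block model. Comparing its mutual information with the error of our classifier, integrated over $\gamma$, gives (a). See Appendix C. ∎

The features alone give accuracy $\Phi(\sqrt\gamma)$. Hence, if $\lambda\ne0$, the graph brings a guaranteed gain for every $\beta$, whatever the structure of the inserted edges. This holds for homophilic and heterophilic graphs alike.

**Corollary 2 (Weak features).** *As $\gamma\downarrow0$, the limit in Theorem 1 stays bounded away from $1/2$ if and only if $\lambda^2(1-\alpha)^2>1-\alpha+\beta$.*

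This condition is the Kesten–Stigum threshold of the uniformly perturbed graph.

### 3.2 Message Passing on a Reweighted Graph

Fix $\varepsilon\in(0,1]$ and positive integers $K,L$. Put
$$D=(1+\varepsilon)(1-\alpha+\beta)d,\qquad\theta=\lambda_*/\sqrt{1+\varepsilon}.$$

Let $\mathcal B$ be the convex set of real symmetric $n\times n$ matrices with zero diagonal and rows of norm at most $2$. For $N\in\mathcal B$, let $\mathcal D=\mathrm{diag}(\sum_jN_{ij}^2)$. For $u=-\mathrm i\tau$ with $0<\tau\le1/10$, define
$$R=(u^{-1}I+u\mathcal D-N)^{-1},\qquad Q=R-uI,\qquad T=Q^*\circ Q^*\circ Q,\qquad S=TR .$$
The imaginary part of $R^{-1}$ is at least $1/(2\tau)$, so $\|R\|\le2\tau$ however large $\|N\|$ is. The matrices $R$ and $Q$ are symmetric, so $Q^*$ is the entrywise conjugate of $Q$. Our kernel assigns to a pair $f=\{i,j\}$ the value
$$\Gamma^u_f(N)=(S_{ij}-S_{ii}N_{ij}R_{jj})+(S_{ji}-S_{jj}N_{ij}R_{ii}). \tag{2}$$
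Informally, it measures the dependence between $i$ and $j$ that the edge $f$ itself does not explain.

Let $u_a=-\mathrm i(1+1/a)/20$ and $\Gamma_f=(\Gamma_f^{u_a})_{a\le K}\in\mathbb C^K$. Fix a smooth $\varphi:\mathbb C^K\to[0,1]$ that equals $1$ when $\|b\|_\infty\le1/K$ and $0$ when $\|b\|_\infty\ge2/K$. The classifier has three steps.

**Step 1 (Reweighting).** Start from $N^0=G/\sqrt D$ and iterate
$$N_f^{k+1}=N_f^k\,\varphi\big(\sqrt D\,\Gamma_f(N^k)\big). \tag{3}$$
Set $N=N^k$ for a uniformly random $k\in\{0,\dots,K-1\}$.

**Step 2 (Padding and truncation).** Draw an independent GOE matrix $W$ with off-diagonal variance $1/n$. Let $\Lambda\ge0$ be diagonal, with
$$\Lambda^2=\frac{I-\mathcal D}{\sqrt{\frac1n\mathrm{Tr}(I-\mathcal D)}},\qquad M=N+\Lambda W\Lambda,\qquad\hat M=F(M).$$
Here $F$ acts on the spectrum. It is a fixed compactly supported, continuous, piecewise linear function with $F(s)=s$ for $|s|\le3+|\theta|$.

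**Step 3 (Convolution).** Let $r_0=\gamma$, $q_t=\psi(r_t)$ and $r_{t+1}=\gamma+\theta^2q_t$. Starting from $m^{-1}=0$ and $m^0=\tanh(\sqrt\gamma\,x)$, compute
$$m^{t+1}=\tanh\big(\sqrt\gamma\,x+\theta\hat Mm^t-\theta^2(1-q_t)m^{t-1}\big). \tag{4}$$
Output $\hat y=\mathrm{sign}(m^L)$.

If some degree of $G$ exceeds $D/(1+\varepsilon/2)$, we skip these steps and set $m^L=m^0$. The main cost is $K^2$ evaluations of the kernel and one eigendecomposition. Recursion (4) is Bayesian AMP, which is a one-channel GCN with two skip connections.

**Theorem 3.** *Under Assumptions 1–4, fix $\varepsilon$, $L$ and a bounded function $h:[-1,1]\to\mathbb R$ that is continuous away from $0$. Then*
$$\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{(H,B)}\Big|\frac1n\sum_i\mathbb E\,h(y_im_i^L)-\mathbb E\,h\big(\tanh(r_L+\sqrt{r_L}\,\xi)\big)\Big|=0 .$$

*Sketch of proof.* The graph $G$ is a label-independent graph plus $O(\sqrt d)$ informative edges per node. An exact identity bounds $\sum_{ij}|Q_{ij}|^4$ by a weighted sum of the kernel over the surviving edges. Step 1 makes this sum small, and Step 2 then yields a matrix on which AMP behaves as on Gaussian noise.

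The main difficulty is that the weights depend on the labels through $G$. A label-dependent relative change of order $d^{-1/2}$ in the weights could cancel the whole signal. We show that $N$ is a deterministic matrix, plus the original signal, plus terms that do not affect (4). The proof is in Appendix B. ∎

**Remark 2.** If $p=o(n)$, the direction of $\mu$ need not be known. Indeed, $\|\frac pnX^\top X-I-\mu\mu^\top\|\to0$ in probability. The leading eigenvector of the node feature kernel $XX^\top$, scaled to norm $\sqrt{n(1+\gamma)}$, is therefore $\pm x+o_P(\sqrt n)$. Since (4) is odd and Lipschitz in $x$, using this eigenvector gives the same accuracy up to a global sign.

## 4 LIMITS OF ROBUSTNESS

The next result uses only $O(\sqrt d)$ insertions per node. It therefore applies for every $\alpha$ and $\beta$, including $\beta=0$.

**Proposition 4.** *Keep Assumptions 1–4, except as stated.*

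*(a) If $\gamma=0$, then $\sup_{\hat y}\inf_{(H,B)}\frac1n\mathbb E|\langle\hat y,y\rangle|\to0$ for every $\lambda$.*

*(b) If $B$ may depend on $X$, or if it may depend on $y$, then the minimax accuracy tends to $\Phi(\sqrt\gamma)$.*

The proof is in Appendix D. Above the threshold of Corollary 2, part (a) shows that the minimax accuracy jumps at $\gamma=0$. Weak features say little about any single node, but they identify which of the partitions present in the graph is the true one.

## 5 CONCLUSION

In the model studied here, uniform deletion and insertion are asymptotically the hardest untargeted perturbation, and (1) gives the accuracy that can be guaranteed. A reweighted GCN approaches this value, and no guarantee is possible without node features.

We have treated two balanced classes, known parameters and budgets at each node. The proof gives no rate in $K$, and we make no claim about performance on real datasets. It does not cover constant edge density, or an unknown $\mu$ with $p$ proportional to $n$. Both belong to the regime of Seddik et al. (2022), and we leave them open.

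## References

Bayati, M., Lelarge, M. and Montanari, A. (2015). Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*

David, R. and Feige, U. (2016). On the effect of randomness on planted 3-coloring models. *STOC*.

Deshpande, Y., Abbe, E. and Montanari, A. (2017). Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference*. Numbering follows arXiv:1507.08685.

Deshpande, Y., Sen, S., Montanari, A. and Mossel, E. (2018). Contextual stochastic block models. *NeurIPS*.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. *FOCS*.

Ding, J., d'Orsi, T., Nasser, R. and Steurer, D. (2022). Robust recovery for stochastic block models. arXiv:2111.08568.

Dudeja, R., Lu, Y. M. and Sen, S. (2023). Universality of approximate message passing with semirandom matrices. *Ann. Probab.*

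Duranthon, O. and Zdeborová, L. (2025). Statistical physics analysis of graph neural networks: approaching optimality in the contextual stochastic block model. arXiv:2503.01361.

Gorini, N., Jones, C., Kunisky, D. and Pesenti, L. (2026). Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*.

Hopkins, S. B., Hua, Y., Mohanty, S., Rajaraman, A. and Steurer, D. (2026). Optimal robust community detection. arXiv:2611.25157.

Ivkov, M. and Schramm, T. (2024). Semidefinite programs simulate approximate message passing robustly. *STOC*.

Laha, S., Liu, S. and Austern, M. (2026). Graph attention network for node regression on random geometric graphs with Erdős–Rényi contamination. arXiv:2601.23239.

Makarychev, K., Makarychev, Y. and Vijayaraghavan, A. (2014). Constant factor approximation for balanced cut in the PIE model. *STOC*.

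Mingo, J. A. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* Numbering follows arXiv:0909.4277.

Mohanty, S., Raghavendra, P. and Wu, D. X. (2024). Robust recovery for stochastic block models, simplified and generalized. *STOC*.

Péché, S. and Perchet, V. (2020). Robustness of community detection to random geometric perturbations. *NeurIPS*.

Saade, A., Krzakala, F. and Zdeborová, L. (2014). Spectral clustering of graphs with the Bethe Hessian. *NeurIPS*.

Seddik, M. E. A., Wu, C., Lutzeyer, J. F. and Vazirgiannis, M. (2022). Node feature kernels increase graph convolutional network robustness. *AISTATS*.

Wang, T., Zhong, X. and Fan, Z. (2024). Universality of approximate message passing algorithms and tensor networks. *Ann. Appl. Probab.*

Zhang, P. (2016). Robust spectral detection of global structures in the data by learning a regularization. *NeurIPS*.

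Zhang, X. and Zitnik, M. (2020). GNNGuard: defending graph neural networks against adversarial attacks. *NeurIPS*.

# Supplementary Material

## A RANDOM MATRIX THEORY BACKGROUND

We use the Chernoff, Efron–Stein and matrix Bernstein inequalities, and the Gaussian concentration and Poincaré inequalities, in their standard forms. We also use $\|U\circ V\|\le\|U\|\|V\|$ and the identity $\mathbb E\tanh^2(r+\sqrt r\,\xi)=\psi(r)$. Three further published results are needed.

Consider a connected multigraph, possibly with loops, with a root $o$ and an $n\times n$ matrix $U^e$ on each edge. Its *value at $i$* is
$$\mathrm{val}(i)=\sum_{\iota:\ \iota(o)=i}\ \prod_{e=(a,b)}U^e_{\iota(a)\iota(b)},$$
where $\iota$ ranges over all maps from the vertices to $[n]$.

**Lemma 5 (Mingo and Speicher, 2012).** *If the multigraph has no bridge, then $|\mathrm{val}(i)|\le\prod_e\|U^e\|$ for every $i$.*

To obtain this form, join a new vertex to $o$ by two edges carrying $I$. Then apply their Lemma 15 and Theorem 11 with these two vertices as input and output.

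Next, let $p_t$ be polynomials on $\mathbb R^3$. Put $\hat q_{-1}=0$ and
$$\nu_t=\mathcal N(0,\hat q_{t-1})\otimes\mathrm{law}(y_1,x_1),\qquad\hat q_t=\nu_t(p_t^2),\qquad\hat b_t=\nu_t(\partial_1p_t).$$
For a symmetric matrix $U$, start from $\hat w^0=\hat v^{-1}=0$ and iterate
$$\hat v^t=p_t(\hat w^t,y,x),\qquad\hat w^{t+1}=U\hat v^t-\hat b_t\hat v^{t-1}. \tag{5}$$

**Lemma 6 (State evolution; Bayati et al., 2015).** *If $U$ is a GOE matrix independent of $(y,x)$, then the empirical law of $(\hat w^t_i,y_i,x_i)_{i\le n}$ converges weakly in probability to $\nu_t$.*

Finally, let $\mathsf I(r)=\frac12\int_0^r(1-\psi)$. This is the mutual information between a uniform sign and its observation in Gaussian noise at signal-to-noise ratio $r$, so $\mathsf I(\infty)=\log2$.

**Lemma 7 (Deshpande et al., 2017, Theorem 1.1).** *Let $G$ be a block model with independent uniform labels and edge probabilities $\bar p\pm\Delta_n$. Suppose that $n\bar p(1-\bar p)\to\infty$ and $n\Delta_n^2/(\bar p(1-\bar p))\to\lambda_*^2>0$. Then*
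$$\frac1nI(y;G)\to\frac{(\lambda_*^2-s_0)^2}{4\lambda_*^2}+\mathsf I(s_0),$$
*where $s_0$ is the largest solution of $s=\lambda_*^2\psi(s)$.*

## B PROOF OF THEOREM 3

Define the norm $\|U\|_{(4)}=(\frac1n\sum_{ij}|U_{ij}|^4)^{1/4}$. It satisfies
$$\|U\|_{(4)}^4\le\|U\|^2\|U\|_F^2/n\le\|U\|^4 .$$
A sequence of matrices is *flat* if $\|U\|_{(4)}\to0$. A sequence of real symmetric matrices is *Wigner-like* if $\|U\|$ is bounded and $\mathsf p(U)-(\int\mathsf p\,d\mu_{sc})I$ is flat for every polynomial $\mathsf p$. Here $\mu_{sc}$ is the semicircle law on $[-2,2]$.

### B.1 Separating the Informative Edges

Let $p_-=(d-|\lambda|\sqrt d)/n$, and write $y_e=y_iy_j$ for $e=\{i,j\}$. We can realise $A$ as $A_0\cup P_0$. Here $A_0$ is an independent Erdős–Rényi graph with edge probability $p_-$. Given $y$, the graph $P_0$ contains each $e$ independently with probability
$$\pi_e=\frac{\sqrt d\,(|\lambda|+\lambda y_e)}{n(1-p_-)}. \tag{6}$$

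Put $G_0=(A_0\setminus H)\cup B$. The pair $(H,G_0)$ is independent of $(y,X,P_0)$. By Chernoff's inequality, with probability tending to one, all degrees of $G_0$ are at most $(1-\alpha+\beta+3/\log n)d$. **We condition on such a pair $(H,G_0)$ and treat it as deterministic.** All estimates below are uniform in this pair.

Let $J$ be the graph of pairs outside $H\cup G_0$. Its degrees are $(1-\alpha+o(1))n$. Then $G=G_0+P$ with $P=J\circ P_0$. Put
$$\Pi=\mathbb E[P\mid y]=J\circ\pi,\qquad\zeta=P-\Pi,\qquad\omega=\sqrt D/n .$$
We have $0\le\Pi_e\le C\omega$. Given $y$, the variables $\zeta_e$ are independent and centred. Unconditionally they are pairwise independent, because the $y_e$ are.

With probability tending to one, all degrees of $P$ are $O(\sqrt D)$, so $G$ passes the degree test. On this event the rows of every $N^k$ have squared norm at most $1-\varepsilon/3$.

### B.2 Properties of the Kernel

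We view $\Gamma^u$ as a symmetric matrix with zero diagonal. Let $E_f$ be the adjacency matrix of the single pair $f$, and let $\partial$ denote the derivative in $N$.

**Lemma 8.** *The following hold for $N\in\mathcal B$, with an absolute constant $C$.*

*(a) $\|\Gamma^u\|_F\le C\sqrt n$ and $\|\partial Q[U]\|_F\le C\|U\|_F$. For $j=1,2,3$,*
$$\|\partial^j\Gamma^u[U_1,\dots,U_j]\|_F\le C\|U_1\|_F\|U_2\|\cdots\|U_j\|. \tag{7}$$

*(b) If the rows of $N$ have norm at most $1$, then $\sum_{ij}|Q_{ij}|^4\le|\sum_fN_f\Gamma^u_f|$.*

*(c) $\sum_{f:\,N_f=0}|\partial\Gamma^u_f[E_f]|^2\le Cn$.*

*Proof.* (a) Call a matrix-valued map *tame* if it has bounded spectral norm, satisfies (7), and satisfies the version of (7) with spectral norms throughout. Tame maps are closed under sums, adjoints, products and entrywise products.

Writing $N_i$ for row $i$, we have
$$\partial\mathcal D[U]=2\,\mathrm{diag}\langle N_i,U_i\rangle,\qquad\partial^2\mathcal D[U,V]=2\,\mathrm{diag}\langle U_i,V_i\rangle,$$
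so $\mathcal D$ is tame. Since $\partial R[U]=R(U-u\,\partial\mathcal D[U])R$, so is $R$. Hence $Q$, $T$, $S$, $I\circ S$ and $I\circ R$ are tame.

It remains to treat $(I\circ S)N(I\circ R)$. The terms of its derivatives in which the middle factor is differentiated obey (7) by the same rules. In the other terms, and in the bound on $\|\Gamma^u\|_F$, use
$$\|\Lambda_1N\Lambda_2\|_F\le2\min(\|\Lambda_1\|_F\|\Lambda_2\|,\ \|\Lambda_1\|\|\Lambda_2\|_F)$$
for diagonal $\Lambda_1,\Lambda_2$.

(b) Let $\sigma=\sum_{ij}|Q_{ij}|^4=\sum_{ij}T_{ij}Q_{ij}$. The definition of $R$ gives $u^{-1}Q=NR-u\mathcal DR$. Multiplying entrywise by $T$ and summing,
$$u^{-1}\sigma=\sum_{ij}N_{ij}S_{ij}-u\sum_{ij}N_{ij}^2S_{ii}=\sum_fN_f\Gamma^u_f+\sum_{ij}N_{ij}^2S_{ii}Q_{jj}.$$
Now $S_{ii}=\sum_l|Q_{il}|^4+uT_{ii}$ and $|Q_{jj}|\le3\tau$. Also $|Q_{ii}|^3|Q_{jj}|\le\frac34|Q_{ii}|^4+\frac14|Q_{jj}|^4$. The last sum therefore has modulus at most $3\tau\sigma+\tau\sigma$. The claim follows from $1/\tau-4\tau\ge1$.

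(c) Let $f=\{i,j\}$ with $N_f=0$, and differentiate in the direction $E_f$. Then $\partial\mathcal D=0$ and $\partial R_{ab}=R_{ai}R_{jb}+R_{aj}R_{ib}$. Thus
$$(T\,\partial R)_{ij}=S_{ii}R_{jj}+S_{ij}R_{ij},\qquad\partial(S_{ii}N_{ij}R_{jj})=S_{ii}R_{jj}.$$
The two terms $S_{ii}R_{jj}$ cancel in (2). Including $(\partial T\,R)_{ij}$, the derivative of the first bracket of (2) has modulus at most
$$|S_{ij}R_{ij}|+3\sum_l|Q_{il}|^2\big(|R_{jl}|+|R_{ij}|\big)|R_{lj}| .$$
The rows of $Q$, $R$ and $S$ have bounded norm. By Cauchy–Schwarz, this expression has a bounded sum over $j$, and so does its square. The second bracket is symmetric. ∎

**Lemma 9.** *If $G$ passes the degree test, then, with an absolute constant $C$,*
$$\frac1K\sum_{k<K}\max_{a\le K}\|Q^{u_a}(N^k)\|_{(4)}^4\le\frac C{\sqrt K}.$$

*Proof.* Let $s_k$ be the sum of $(N^k_f)^2$ over the pairs with $\|\sqrt D\,\Gamma_f(N^k)\|_\infty\ge2/K$. These pairs have weight zero in all later rounds, so $\sum_ks_k\le n$. Moreover, $\sum_fN^k_f\le n\sqrt D/2$. Lemma 8(a,b) and Cauchy–Schwarz give, for every $a\le K$,
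$$n\|Q^{u_a}(N^k)\|_{(4)}^4\le n/K+C\sqrt{ns_k}.$$
Now average over $k$. ∎

### B.3 Reweighting Preserves the Signal

In this subsection $K$ is fixed, and constants may depend on it.

**Lemma 10.** *Let $\chi$ be a $C^2$ function on a Euclidean space with bounded second derivatives. Let $c$ and $(a_e)$ be deterministic vectors with $\sum_e|a_e|^2\le C$. Then*
$$\chi\Big(c+\sum_ea_e\zeta_e\Big)=\chi(c)+\sum_e\zeta_e\big[\chi(c+a_e)-\chi(c)\big]+\rho,\qquad\mathbb E\rho^2\le C'\omega^2 .$$

*Proof.* Condition on $y$, and let $g(w)=\chi(c+w)-\chi(c)-\nabla\chi(c)\cdot w$. Then
$$|g(w)|\le C|w|^2,\qquad|g(w+w')-g(w)-g(w')|\le C|w||w'|.$$
By the first bound, $\rho_1=g(\sum_ea_e\zeta_e)-\sum_eg(a_e\zeta_e)$ has mean $O(\omega)$. By the second, setting $\zeta_e=0$ changes $\rho_1$ by a term with second moment at most $C\omega^2|a_e|^2$. Efron–Stein gives $\mathrm{Var}\,\rho_1\le C\omega^2$.

The function $s\mapsto g(sa_e)-sg(a_e)$ vanishes at $0$ and $1$, and is $C|a_e|^2$-Lipschitz on $[-1,1]$. Since $\zeta_e$ is within $C\omega$ of $\{0,1\}$, we get $|\rho-\rho_1|\le C\omega$. ∎

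Put $\delta=1+nD^{-3/2}\log^2n$. Call a random array *negligible* if its squared Frobenius norm is $O_P(\delta)$.

**Proposition 11.** *For each $k<K$ there is a deterministic matrix $\bar N^k$, with $0\le\bar N^k\le G_0/\sqrt D$ entrywise, such that*
$$N^k=\bar N^k+\Pi/\sqrt D+\Xi+\Delta. \tag{8}$$
*Here $\|\Xi\|\to0$ in probability, and $\Delta$ is negligible and supported on $G$. Moreover, $\|N^k-\bar N^k\|_F^2=o_P(n)$.*

*Proof.* Identify symmetric zero-diagonal matrices with vectors indexed by pairs. We prove by induction on $k$ that
$$N^k=\bar N+Z+\text{negligible},\qquad Z=\mathcal L\zeta/\sqrt D, \tag{9}$$
where $\bar N$ and the linear operator $\mathcal L$ are deterministic and have the following properties.

1. $0\le\bar N\le G_0/\sqrt D$ and $\|\mathcal L\|\le C$.
2. For $f\notin G_0$, $\mathcal L_{fe}=\ell_f\mathbf 1\{e=f\}$ with $\ell_f\in[0,1]$.
3. $\ell_f=1$ for all but $O(nD)$ pairs $f\notin G_0$.

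For $k=0$ take $\bar N=G_0/\sqrt D$ and $\mathcal L=I$. The remainder is $\Pi/\sqrt D$, which has bounded Frobenius norm. Now assume (9) for some $k$.

*Size of $Z$.* Clearly $\mathbb E\|Z\|_F^2\le Cn^2\omega/D=Cn/\sqrt D$. For a unit vector $v$, each functional $U\mapsto(Uv)_i$ has norm at most $1$. Hence $\sum_e\|(\mathcal LE_e)v\|^2\le Cn$. Given $y$, the matrix $Z$ is thus a sum of independent centred matrices of norm $O(D^{-1/2})$, with variance parameter $O(n\omega/D)=O(D^{-1/2})$. Matrix Bernstein gives
$$\mathbb E\|Z\|^2\le C\log n/\sqrt D .$$
In particular, $\bar N+Z\in\mathcal B$ with probability tending to one.

*Expansion of the kernel.* We have $\|Z\|_F^2\|Z\|^4=O_P(\delta)$. So (7) and Taylor's formula at $\bar N$ give
$$\Gamma(N^k)=\Gamma(\bar N)+\partial\Gamma[Z]+\frac1D\sum_{e,e'}\zeta_e\zeta_{e'}V_{ee'}+\text{negligible},$$
where $V_{ee'}=\frac12\partial^2\Gamma[\mathcal LE_e,\mathcal LE_{e'}]$ has bounded Frobenius norm.

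Consider the terms with $e=e'$. By pairwise independence, their total variance is at most $Cn^2\omega/D^2=CnD^{-3/2}$. They may therefore be replaced by their mean. This mean is $\frac12\mathbb E\,\partial^2\Gamma[Z,Z]$, whose Frobenius norm is at most $C\,\mathbb E\|Z\|_F\|Z\|=O(\sqrt n)$. Adding it to $\Gamma(\bar N)$ gives a deterministic $\bar\Gamma$ with $\|\bar\Gamma\|_F^2\le Cn$.

Consider next the contribution $O_f$ of the terms with $e\ne e'$ to entry $f$. By (7),
$$|\partial^2\Gamma_f[U,U']|\le C\|U\|_F\|U'\|,$$
so this bilinear form has bounded operator norm. Taking $U'$ with independent standard Gaussian entries shows that its squared Hilbert–Schmidt norm is at most $C\,\mathbb E\|U'\|^2\le Cn$. Both bounds survive composition with $\mathcal L$. Separating the terms that contain $\zeta_f$, we find
$$\mathbb E\big[|O_f|^2\mid y,P_f\big]\le C(\omega^2n+\omega)/D^2\le C/(nD).$$
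Since $G$ has $O(nD)$ edges in expectation, $\mathbb E\sum_{f\in G}|O_f|^2\le C$. Thus, *on the edges of $G$*,
$$\Gamma(N^k)=\bar\Gamma+\mathcal L'\zeta/\sqrt D+\text{negligible},\qquad\mathcal L'U=\partial\Gamma[\mathcal LU].$$

*The new weights.* Let $\chi(a,b)=\chi_0(a)\varphi(b)$, where $\chi_0$ is smooth, compactly supported and equal to the identity on $[0,1]$. Then (3) reads $\sqrt DN_f^{k+1}=\chi(\sqrt DN^k_f,\sqrt D\,\Gamma_f)$. Off $G$ the first argument is zero, so the second is irrelevant. Since $\chi$ is Lipschitz, up to a negligible error
$$N_f^{k+1}=D^{-1/2}\chi\Big(c_f+\sum_ea_{fe}\zeta_e\Big),\qquad c_f=\sqrt D(\bar N_f,\bar\Gamma_f),\quad a_{fe}=(\mathcal L_{fe},\mathcal L'_{fe}).$$
Apply Lemma 10 to every entry. The total mean square error is $O(n^2\omega^2/D)=O(1)$. This proves (9) for $k+1$, with
$$\bar N^{\rm new}_f=\bar N_f\,\varphi(\sqrt D\,\bar\Gamma_f),\qquad\mathcal L^{\rm new}_{fe}=\chi(c_f+a_{fe})-\chi(c_f).$$

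*Properties 1–3.* We have $\mathcal L^{\rm new}_{fe}=\nabla\chi(c_f)\cdot a_{fe}+O(|a_{fe}|^2)$. The first part is a bounded operator. The second has bounded absolute row and column sums, so it is bounded too. This gives Property 1.

Since $\chi(0,\cdot)=0$, Property 2 holds with
$$\ell_f^{\rm new}=\ell_f\,\varphi(\sqrt D\,\bar\Gamma_f+\mathcal L'_{ff}).$$

The bounded operator $\mathcal L-I$ has $O(nD)$ nonzero rows. Hence $\sum_f\|\mathcal LE_f-E_f\|_F^2=O(nD)$. Together with Lemma 8(c), this gives
$$\sum_{f\notin G_0}|\sqrt D\,\bar\Gamma_f+\mathcal L'_{ff}|^2=O(nD).$$
As $\varphi=1$ near the origin, Property 3 follows. The induction is complete.

*Conclusion.* Let $\Delta$ be the remainder in (9) minus $\ell\circ\Pi/\sqrt D$, recalling that $\Pi$ vanishes on $G_0$. Then $\Delta$ is negligible. For $f\notin G$ we have $N^k_f=\bar N_f=0$ and $Z_f=-\ell_f\Pi_f/\sqrt D$, so $\Delta_f=0$. Equation (8) holds with
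$$\Xi=Z-(1-\ell)\circ\Pi/\sqrt D .$$
By Property 3, the last term has squared Frobenius norm $O(D/n)=o(1)$. The final claim of the proposition follows from (9). ∎

### B.4 The Remaining Noise Is Wigner-like

Suppose that Theorem 3 fails. Then there are $\eta>0$ and infinitely many $K$ with the following property. For arbitrarily large $n$ and some $(H,G_0)$, the error conditional on $(H,G_0,k)$ exceeds $\eta$ on average over $k$.

For fixed $K$ and large $n$, Proposition 11 and Lemma 8(a) transfer Lemma 9 from $N^k$ to $\bar N^k$, with another absolute constant. So all but a fraction $O(K^{-1/4})$ of the indices $k$ satisfy $\max_{a\le K}\|Q^{u_a}(\bar N^k)\|_{(4)}^4\le K^{-1/4}$. For large $K$, one of these indices has error above $\eta/2$. Also, Assumption 4 gives $\delta D\log(en/D)=o(n)$.

Let $K\to\infty$, choosing $n$ large enough for each $K$. We obtain a deterministic sequence $(H,G_0,k)$ with error above $\eta/2$, along which $N=N^k$ and $\bar N=\bar N^k$ satisfy (8) and
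$$Q^{u_a}(\bar N)\text{ is flat for every fixed }a, \tag{10}$$
$$\|\Xi\|+\frac{\|N-\bar N\|_F^2}n+\frac{\|\Delta\|_F^2\,D\log(en/D)}n\to0\quad\text{in probability}. \tag{11}$$
It remains to show that (10) and (11) force the error to zero along a subsequence. From now on, constants do not depend on $K$.

Let $\bar{\mathcal D}$ and $\bar\Lambda$ be defined from $\bar N$, and put $N_0=\bar N+\bar\Lambda W\bar\Lambda$. Note that $\|\bar\Lambda\|\le C$.

**Lemma 12.** *Along a subsequence, for almost every realisation of the matrices $W$, we have $\|W\|\le3$ eventually, and there is a Wigner-like $N_1$ with $\|N_1\|\le2$ and $\|N_0-N_1\|_F^2=o(n)$.*

*Proof.* Fix $u=u_a$. Let $z=u+1/u$ and $\tilde R=(z-N_0)^{-1}$. Then $\|\tilde R\|\le2|u|$ and $u=\int(z-s)^{-1}d\mu_{sc}(s)$. Gaussian concentration gives $\mathbb E|\tilde R_{ij}-\mathbb E\tilde R_{ij}|^4\le C/n^2$, so $\tilde R-\mathbb E\tilde R$ is flat in probability. Gaussian integration by parts gives
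$$\mathbb E[\bar\Lambda W\bar\Lambda\tilde R]=\frac1n\mathbb E\big[\mathrm{Tr}(\bar\Lambda^2\tilde R)\,\bar\Lambda^2\tilde R+\bar\Lambda^2\tilde R\bar\Lambda^2\tilde R\big].$$
The normalised trace concentrates. Hence, with errors in spectral norm,
$$\big(z-\bar N-\kappa(I-\bar{\mathcal D})\big)\mathbb E\tilde R=I+o(1),\qquad\kappa=\frac{\mathrm{Tr}\big((I-\bar{\mathcal D})\mathbb E\tilde R\big)}{\mathrm{Tr}(I-\bar{\mathcal D})}.$$
Since $R=R(\bar N)$ is the inverse of $z-\bar N-u(I-\bar{\mathcal D})$,
$$\mathbb E\tilde R-uI=Q+(\kappa-u)R(I-\bar{\mathcal D})\mathbb E\tilde R+o(1).$$
Average the diagonal with weights proportional to $1-\bar{\mathcal D}_{ii}\in[\varepsilon/3,1]$. By (10), $|\kappa-u|\le4|u|^2|\kappa-u|+o(1)$. So $\kappa\to u$, and $\tilde R-uI$ is flat in probability.

The choice of $\bar\Lambda$ also gives $\|N_0\|_F^2/n\to1$ in probability. Pass to a subsequence on which these limits hold almost surely for all $a$, and $\|W\|\le3$ eventually.

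Consider the matrix function
$$z\mapsto(z-N_0)^{-1}-I\int(z-s)^{-1}d\mu_{sc}(s).$$
It is holomorphic on the upper half-plane, and its $\|\cdot\|_{(4)}$ norm is at most $2/\mathrm{Im}\,z$. It is flat at the points $u_a+1/u_a$, which accumulate inside that half-plane. Vitali's theorem, applied after composing with any sequence of linear functionals of norm one, shows that it is flat at every point. Conjugation covers the lower half-plane.

The functions $(z-s)^{-1}$, $z\notin\mathbb R$, span a dense subspace of $C_0(\mathbb R)$. Hence $g(N_0)-(\int g\,d\mu_{sc})I$ is flat for every $g\in C_0(\mathbb R)$.

Choose $g\in C_0(\mathbb R)$ with $g(s)=s$ on $[-2,2]$, $|g|\le2$ and $0\le g(s)/s\le1$. Then $N_1=g(N_0)$ is Wigner-like, and
$$\|N_0-N_1\|_F^2\le\|N_0\|_F^2-\|N_1\|_F^2=o(n).\qquad\blacksquare$$

The case $\bar N=0$ of this proof shows that GOE matrices are almost surely Wigner-like along a subsequence. Since $W$ is independent of the data, we now fix a realisation as in Lemma 12. Then $N_0$ and $N_1$ are deterministic.

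### B.5 State Evolution for Wigner-like Matrices

**Lemma 13.** *Label the edges of a connected, bridgeless, rooted multigraph by fixed polynomials in a Wigner-like matrix. Then $\frac1n\sum_i|\mathrm{val}(i)-c|\to0$, where the constant $c$ depends only on the multigraph and the polynomials.*

*Proof.* We use induction on the number of edges. With no edges, the value is $1$. A non-root vertex of degree two can be summed out by multiplying its two labels, which removes an edge.

If there is no such vertex, take an ear decomposition starting at the root. Its last ear has no interior vertex, so it is a single edge $e$. Deleting $e$ leaves a connected bridgeless multigraph.

Write the label of $e$ as $c'I+U$, where $c'$ is its semicircle integral and $U$ is flat. The term $c'I$ contracts $e$, or deletes it if it is a loop, and the induction hypothesis applies.

For the term $U$, write $\sum_i|\mathrm{val}(i)|=\sum_is_i\,\mathrm{val}(i)$ with signs $s_i$. Regard $\mathrm{diag}(s)$ as a loop at the root. Now fix the index $a$ of one endpoint of $e$. The edge $e$ becomes a loop $\mathrm{diag}(U_{a\cdot})$ at its other endpoint. Lemma 5, with the fixed endpoint as root, gives
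$$\sum_i|\mathrm{val}(i)|\le C\sum_a\max_b|U_{ab}|\le Cn\|U\|_{(4)}=o(n).\qquad\blacksquare$$

Let $f_t(w,y,x)=\tanh(\sqrt\gamma\,x+(r_t-\gamma)y+\theta w)$ and $q_{-1}=0$. Starting from $w^0=v^{-1}=0$, define the idealised iteration
$$v^t=f_t(w^t,y,x),\qquad w^{t+1}=N_1v^t-\theta(1-q_t)v^{t-1}. \tag{12}$$
Let $\nu_t^*=\mathcal N(0,q_{t-1})\otimes\mathrm{law}(y_1,x_1)$. Under $\nu^*_t$, the variable $yf_t$ is distributed as $\tanh(r_t+\sqrt{r_t}\,\xi)$. Therefore
$$\nu_t^*(yf_t)=\nu_t^*(f_t^2)=q_t,\qquad\nu_t^*(\partial_1f_t)=\theta(1-q_t).$$

**Lemma 14.** *For every $t$ and every bounded Lipschitz $g$, $\frac1n\sum_i|\mathbb E\,g(w_i^t,y_i,x_i)-\nu_t^*(g)|\to0$.*

*Proof.* Fix $\sigma>0$. Choose polynomials $p_t$ successively so that $\|p_t-f_t\|_{L^2(\nu_t)}\le\sigma$, with $\nu_t$ as in Appendix A. The law $\nu_t$ is symmetric and $f_t$ is odd, so $p_t$ can be chosen odd. As $\sigma\to0$, we have $\hat q_t\to q_t>0$. For $t\ge1$, Gaussian integration by parts gives
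$$\hat b_t=\nu_t(wp_t)/\hat q_{t-1}\to\theta(1-q_t).$$

Run (5) with $U=N_1$. Monomials of odd degree in $(\hat w_i^t,y_i,x_i)$ have mean zero. A monomial of even degree expands into a fixed linear combination of sums indexed by trees rooted at $i$. The edges carry $N_1$, and each vertex, with index $j$, carries some factors $y_j$ and $x_j$. Since the $p_t$ are odd, the degree of each vertex plus its number of factors is even.

Take expectations using the moment–cumulant formula. A joint cumulant of these factors vanishes unless its order is even and all its indices agree. So each surviving term merges vertices in such a way that each merged vertex has an even number of factors. The resulting multigraph is connected and has only even degrees. It therefore has no bridge.

By Lemma 5, each moment of $(\hat w^t_i,y_i,x_i)$ is bounded uniformly in $i$ and $n$. By Lemma 13, it converges in mean absolute value over $i$ to a constant that is the same for every Wigner-like sequence. Taking a GOE sequence and using Lemma 6 with the moment bounds identifies these constants as the moments of $\nu_t$. Since $\nu_t$ is determined by its moments,
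$$\frac1n\sum_i|\mathbb E\,g(\hat w_i^t,y_i,x_i)-\nu_t(g)|\to0$$
for every continuous $g$ of polynomial growth.

In particular, $\limsup_n\frac1n\mathbb E\|\hat v^t-f_t(\hat w^t,y,x)\|^2\le\sigma^2$. The $f_t$ are Lipschitz and $\|N_1\|\le2$. Induction on $t$ now shows that $\limsup_n\frac1n\mathbb E\|w^t-\hat w^t\|^2$ tends to zero with $\sigma$. The lemma follows. ∎

### B.6 Comparison with the Classifier

Realise $(y,x)$ from a standard Gaussian vector $\mathbf g\in\mathbb R^{2n}$ by setting $y_i=\mathrm{sign}(\mathbf g_i)$ and $x_i=\sqrt\gamma\,y_i+\mathbf g_{n+i}$. Let $\mathcal V_0$ be the space of sequences of vectors $v(\mathbf g)\in\mathbb C^n$ that are odd in $\mathbf g$ and Lipschitz uniformly in $n$. Such vectors are centred and have uniformly sub-Gaussian entries. By the Poincaré inequality,
$$\mathbb E\|Uv\|^2\le C\|U\|_F^2\quad\text{for deterministic }U. \tag{13}$$

Let $\mathcal V$ be the closure of $\mathcal V_0$ in the seminorm $\limsup_n(\frac1n\mathbb E\|v\|^2)^{1/2}$. It contains $y$, because $\mathrm{sign}(s)$ is approximated by $\tanh(s/\sigma)$, and hence it contains $x$. It is stable under bounded deterministic matrices and under odd entrywise Lipschitz maps. So every $v^t$ lies in $\mathcal V$. We write $v\approx v'$ when $\|v-v'\|=o_P(\sqrt n)$.

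*The signal.* Put
$$\Sigma=\frac\theta{(1-\alpha)n}\,J\circ yy^\top,\qquad M_1=N_1+\Sigma .$$
Then $\|\Sigma\|\le|\theta|+o(1)$, so $F(M_1)=M_1$ for large $n$. We claim that for $v\in\mathcal V$,
$$\frac1n\mathbb E\|\Sigma v-y\circ b\|^2\to0,\qquad b=\frac\theta{(1-\alpha)n}\,J\,\mathbb E[y\circ v]. \tag{14}$$
By continuity it suffices to take $v\in\mathcal V_0$. We must show that the averages $\frac1n\sum_jJ_{ij}y_jv_j$ have vanishing variance, uniformly in $i$. Replacing $y_j$ by $\tanh(\mathbf g_j/\sigma)$ changes them by an amount whose $L^2$ norm vanishes uniformly as $\sigma\to0$. After this replacement, the Poincaré inequality bounds the variance by $C_\sigma/n$. This proves (14).

The vector $b$ is deterministic with bounded entries. Consequently $M_1\mathcal V\subset\mathcal V$.

*The errors.* We claim that $(M-M_1)v\approx0$ for $v\in\mathcal V_0$. By (8),
$$M-M_1=(N_0-N_1)+(\Pi/\sqrt D-\Sigma)+\Xi+\Delta+(\Lambda W\Lambda-\bar\Lambda W\bar\Lambda).$$
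The first term is handled by (13) and Lemma 12. By (6), the second is a deterministic matrix of bounded Frobenius norm plus a matrix of spectral norm $o(1)$. The third is handled by (11).

Each row of $\Delta$ has at most $D$ nonzero entries. Hence, for every $s>0$,
$$\|\Delta v\|^2\le\|\Delta\|_F^2\max_{|\mathcal S|\le D}\sum_{j\in\mathcal S}|v_j|^2\le\|\Delta\|_F^2\Big(Ds+\sum_j(|v_j|^2-s)_+\Big).$$
For $s=C\log(en/D)$, the bracket has mean $O(D\log(en/D))$. So $\Delta v\approx0$ by (11).

For the last term, $\Lambda$ is bounded and $\|\Lambda-\bar\Lambda\|_F\le C\|N-\bar N\|_F$. For $v'\in\mathcal V_0$ this gives
$$\|(\Lambda-\bar\Lambda)v'\|^2\le C\|\Lambda-\bar\Lambda\|_F\Big(\sum_i|v'_i|^4\Big)^{1/2}=o_P(n).$$
Apply this to $v'=v$ and to $v'=W\bar\Lambda v$. The claim follows.

*The truncation.* Let $v\in\mathcal V$ and $z\notin\mathbb R$. Polynomial approximation shows that $w=(z-M_1)^{-1}v$ lies in $\mathcal V$. For any $w'\in\mathcal V_0$,
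$$(z-M)^{-1}v-w=(z-M)^{-1}\big[(z-M_1)(w-w')+(M-M_1)w'\big]+w'-w .$$
Here $\|(z-M)^{-1}\|\le1/|\mathrm{Im}\,z|$, and $w'$ can be taken arbitrarily close to $w$. Thus $(z-M)^{-1}v\approx(z-M_1)^{-1}v$. Approximating $F$ uniformly by linear combinations of resolvents gives
$$\hat Mv\approx M_1v\quad\text{for all }v\in\mathcal V .$$

*End of the proof.* Lemma 14 gives $\frac1n\sum_j|\mathbb E\,y_jv_j^t-q_t|\to0$. The degrees of $J$ are $(1-\alpha+o(1))n$, so (14) yields
$$\hat Mv^t\approx N_1v^t+\theta q_ty .$$
Now compare (4) with (12), using $r_{t+1}-\gamma=\theta^2q_t$ and $\|\hat M\|\le\|F\|_\infty$. Induction gives $m^t\approx v^t$ for every $t$.

By Lemma 14, for a uniformly random $i$, the law of $y_im_i^L$ converges to that of $\tanh(r_L+\sqrt{r_L}\,\xi)$. This law has no atom at $0$, so the error for $h$ tends to zero. This holds for almost every realisation of $W$, and dominated convergence removes the conditioning. We have contradicted the choice of the sequence in Appendix B.4. ∎

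## C PROOF OF THEOREM 1 AND COROLLARY 2

As $L\to\infty$, $r_L$ increases to the unique solution of $r=\gamma+\theta^2\psi(r)$. This solution tends to $r_*$ as $\varepsilon\to0$. Theorem 3 with $h(s)=\mathbf 1\{s>0\}$ proves part (b). With $h(s)=(1-s)^2$, it shows that the same constants can also bring $\frac1n\mathbb E\|y-m^L\|^2$ arbitrarily close to $1-\psi(r_*)$.

For part (a), the case $\lambda=0$ is immediate, so let $\lambda\ne0$. Under the uniform perturbation, $G$ is a block model with edge probabilities
$$\frac{\beta d}n+\Big(1-\frac{\beta d}n\Big)(1-\alpha)\frac{d\pm\lambda\sqrt d}n .$$
Lemma 7 therefore applies with the $\lambda_*$ of (1). Regard $\gamma$ as a variable and put
$$e_n(\gamma)=\frac1n\mathbb E\|y-\mathbb E[y\mid G,x]\|^2,\qquad e(\gamma)=1-\psi(r_*(\gamma)).$$
We have just shown that $\limsup_ne_n(\gamma)\le e(\gamma)$ for each $\gamma>0$.

Let $\Psi(s,\gamma)=(\lambda_*^2-s)^2/(4\lambda_*^2)+\mathsf I(s+\gamma)$ and $s(\gamma)=r_*(\gamma)-\gamma$. Concavity gives $\lambda_*^2\psi'(r_*)<1$, so $s$ is differentiable on $(0,\infty)$. It also satisfies $\partial_s\Psi(s(\gamma),\gamma)=0$, $s(0+)=s_0$ and $s(\infty)=\lambda_*^2$. Hence $\frac d{d\gamma}\Psi(s(\gamma),\gamma)=e(\gamma)/2$, and
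$$\frac12\int_0^\infty e(\gamma)\,d\gamma=\log2-\Psi(s_0,0).$$
On the other hand, the I-MMSE identity (Guo et al., 2005), applied conditionally on $G$, states that
$$\frac12\int_0^\infty e_n(\gamma)\,d\gamma=\log2-\frac1nI(y;G).$$
So $\int e_n\to\int e$ by Lemma 7.

Since $e_n\le1-\psi$, which is integrable, we also have $\int(e_n-e)_+\to0$. It follows that $e_n\to e$ in $L^1$. Each $e_n$ is monotone and $e$ is continuous, so the convergence holds at every $\gamma>0$.

By Pythagoras' theorem, $\limsup_n\frac1n\mathbb E\|m^L-\mathbb E[y\mid G,x]\|^2$ can now be made arbitrarily small. The Bayes accuracy exceeds the accuracy of $\mathrm{sign}(m^L)$ by at most $\frac1n\sum_i\mathbb E|m_i^L-\mathbb E[y_i\mid G,x]|$. This proves (a). Parts (a) and (b), together with Remark 1, give the minimax formula.

For Corollary 2, note that $r_*\to s_0$ as $\gamma\downarrow0$. By strict concavity and $\psi'(0)=1$, we have $s_0>0$ exactly when $\lambda_*^2>1$. ∎

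## D PROOF OF PROPOSITION 4

Fix an admissible $H$ and an integer $k$. Write $A=A_0\cup P_0$ as in Appendix B.1, and put $y^0=y$. Given $X$, draw $y^1,\dots,y^k$ independently from the conditional law of $y$. Generate $P_s$ from $y^s$ by (6), and set
$$B=(P_1\cup\dots\cup P_k)\setminus H .$$
With probability tending to one, all degrees of $B$ are $O(k\sqrt d)\le d/\log n$. The graph $B$ depends on the data only through $X$. Given $(G,X)$, the labellings $y^0,\dots,y^k$ are exchangeable.

(a) If $\gamma=0$, then $B$ is independent of the data, and the $y^s$ are independent and uniform. The matrix with columns $y^0,\dots,y^k$ has expected squared spectral norm $(1+o(1))n$. Hence every classifier satisfies
$$\mathbb E\langle\hat y,y\rangle^2=\frac1{k+1}\sum_{s=0}^k\mathbb E\langle\hat y,y^s\rangle^2\le\frac{(1+o(1))n^2}{k+1}.$$
Since $k$ is arbitrary, (a) follows.

(b) For $\gamma>0$, exchangeability gives
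$$\mathbb E\,\hat y_iy_i\le\mathbb E\Big|\frac1{k+1}\sum_{s=0}^ky_i^s\Big|\le\mathbb E\big|\mathbb E[y_i\mid X]\big|+\frac1{\sqrt{k+1}}=2\Phi(\sqrt\gamma)-1+\frac1{\sqrt{k+1}}.$$
Since $k$ is arbitrary, this proves the upper bound when $B$ may depend on $X$.

If $B$ may depend on $y$, insert each pair outside $H$ independently with the probability obtained from (6) by replacing $\lambda$ with $-\lambda$. Then $G$ is independent of $(y,X)$, which gives the same bound.

In both cases $\mathrm{sign}(x)$ attains the accuracy $\Phi(\sqrt\gamma)$. ∎
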